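\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\HB}{\mathcal H_{\mathrm B}}
\newcommand{\Hh}{\mathcal H_h^0}
\newcommand{\kB}{k_{\mathrm B}}
\newcommand{\tv}{\widetilde{\mathbf v}}
\newcommand{\tphi}{\widetilde{\boldsymbol\phi}}
\newcommand{\Kz}{\mathbf K_0}
\newcommand{\Dz}{\mathbf D_0}
\newcommand{\Hinc}{\mathbf H_{\mathrm{inc}}}
\newcommand{\nB}[1]{\|#1\|_{\mathrm B}}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\diag}{diag}

\title{A Direct Proof of the Optimization Geometry\\of Finite Brownian RKHS Coordinates}
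\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anchored piecewise-linear function can be stored by its values, its increments, or its spectral
coefficients. Mohammadigohari and Camps-Valls proved that these coordinates describe one finite Brownian
RKHS, and determined how the choice affects optimization. Gradient descent ignores the spectral change and
is Brownian-preconditioned by the increment change. The increment least-squares Hessian has condition
number at most $1+A/\rho$. The only orthogonal changes that Adam respects are signed permutations. We
derive these results in full from one sum of squares and the Cauchy--Schwarz inequality, together with one
test gradient per basis vector for Adam. The argument needs no kernel formula, interpolation error, polar
decomposition, trace estimate, explicit spectrum, or limit. It also shows that $1+A/\rho$ is attained on
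every grid and that, on grids with at least four cells, every vector of every spectral basis defines a linear
objective separating nodal from spectral Adam. Short, separate proofs recover the kernel and DCT-VIII
theorems.
\end{abstract}

\section{Introduction}

A reproducing kernel Hilbert space (RKHS) fixes a class of functions and a norm \citep{aronszajn}, but an
optimizer acts on coordinates. \citet{source} study the effect of this choice for the piecewise-linear
profiles used in Brownian kernel ladders \citep{bkl,vbkl}. Their main result has two parts: three
coordinate systems represent the same model, and their effects on gradient descent, conditioning, and Adam
can be described exactly. These parts are Theorems~\ref{thm:equiv} and~\ref{thm:opt} below.

The original proof passes through two further theorems. The conditioning bound uses a polar decomposition
and a trace estimate to reach the diagonal of the finite reproducing kernel, which is then bounded through
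the exact interpolation residual. The growth of the nodal condition number and the Adam separation use the
closed-form DCT-VIII spectrum. We show that neither theorem is needed.

Our tools have precedents. Estimating a Hessian as a quadratic form on the function space is the principle
of Riesz-map preconditioning \citep{kirby,mardal,schwedes}. The evaluation bound that we insert in it is
standard, and \citet{source} themselves use it to show that evaluation is continuous. The dependence of
Adam \citep{adam} on the basis is known to appear at the first step \citep{xie,singh}. Testing an entrywise
map on the canonical basis is the device of \citet[Lemma~3.1]{godfrey} for activation functions, and
\citet[Proposition~6.4]{zhang} applies it to the Adam direction for a planar rotation by $\pi/4$.
\citet{atlas} obtain the signed permutations as the symmetries of Adam and AdamW within the gauge group of
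low-rank adapters. For the spectrum we use the boundary reflections and symmetric extensions of
\citet{strang} and \citet{martucci}.

This paper provides:
\begin{enumerate}
\item a proof of the equivalence and optimization theorems from one elementary lemma, contained entirely
in Appendix~\ref{app:main};
\item two additions that come with this proof: the conditioning bound is attained, and the Adam separation
holds, with explicit objectives, for every choice of spectral basis; and
\item short proofs of the kernel and DCT-VIII theorems, so that all three numbered theorems of
\citet{source} are covered.
\end{enumerate}
Theorems~\ref{thm:kernel}--\ref{thm:dct} keep their original numbers. Theorem~\ref{thm:opt} collects the
original Propositions~2--5 and Corollary~5. No result of that paper is assumed.
Table~\ref{tab:compare} in the appendix compares the ingredients of the two arguments.

\section{Notation and Preliminaries}

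Fix $A>0$ and an integer $m\ge1$, and put $I=[-A,A]$, $G=2m$, and $h=A/m$. The nodes are $t_i=-A+ih$ for
$0\le i\le G$, the cells are $[t_i,t_{i+1}]$, and the anchor is $t_m=0$. Canonical basis vectors are denoted
by $\mathbf e_j$, and the Euclidean condition number by $\kappa_2$.

The space $\HB$ consists of the absolutely continuous $f:I\to\R$ with $f(0)=0$ and $f'\in L^2(I)$. Its inner
product is $\langle f,g\rangle_{\mathrm B}=\int_If'g'$. Let $\kB(s,t)=\frac12(|s|+|t|-|s-t|)$. The derivative of
$\kB(\cdot,t)$ is $\operatorname{sgn}t$ between $0$ and $t$ and is zero elsewhere, so
\begin{equation}
f(t)=\int_0^tf'=\langle f,\kB(\cdot,t)\rangle_{\mathrm B},\qquad f\in\HB.
\label{eq:ftc}
\end{equation}

\section{Finite Brownian RKHS}

\begin{definition}[Anchored profiles]
Let $\Hh\subset\HB$ be the subspace of functions that are affine on each cell. For $f\in\Hh$ put
$v_i=f(t_i)$ and
\[
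\mathbf v=(v_i)_{i=0}^{G},\qquad
\tv=(v_0,\ldots,v_{m-1},v_{2m},\ldots,v_{m+1})^\top,\qquad
\mathbf w=(v_{i+1}-v_i)_{i=0}^{G-1}.
\]
Let $\phi_i$ be the hat function at $t_i$, and let $\tphi$ list the hats other than $\phi_m$ in the order
used for $\tv$. Thus $\tv\mapsto f=\tphi^\top\tv$ is a linear bijection $\R^G\to\Hh$. The stiffness matrix
is $\mathbf K=(\int_I\phi_r'\phi_s')_{r,s=0}^G$, and $\Kz$ is the corresponding matrix for $\tphi$. The
$G\times G$ matrix $\Dz$ is defined by $\mathbf w=\Dz\tv$.
\end{definition}

Let $\mathbf T_m$ be the $m\times m$ tridiagonal matrix with diagonal $(1,2,\ldots,2)$ and adjacent entries
$-1$. The following lemma holds everything that the main proof needs to know about the model.

\begin{lemma}[Energy and evaluation]
\label{lem:energy}
For $f\in\Hh$ and $t\in I$,
\begin{equation}
\nB f^2=\mathbf v^\top\mathbf K\mathbf v=\tv^\top\Kz\tv=\frac1h\|\mathbf w\|_2^2,
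\qquad
f(t)^2\le A\nB f^2.
\label{eq:energy}
\end{equation}
Moreover, $\Dz$ is invertible and $\Dz^\top\Dz=h\Kz=\blkdiag(\mathbf T_m,\mathbf T_m)$. In particular
$\Kz\succ0$.
\end{lemma}

The next two statements describe the kernel and the approximation error. Nothing later depends on them.

\begin{theorem}[Reproducing kernel]
\label{thm:kernel}
The space $\Hh$ is an RKHS of dimension $G$, and its kernel $k_h$ has the following properties.
\begin{enumerate}[(i)]
\item $k_h(s,t)=\tphi(s)^\top\Kz^{-1}\tphi(t)$ on $I\times I$.
\item $k_h(\cdot,t_r)=\kB(\cdot,t_r)$ at each node, $\Kz^{-1}=(\kB(t_r,t_q))_{r,q\ne m}$ in the order used
for $\tv$, and $k_h$ is the piecewise-bilinear interpolant of $\kB$ on the product grid.
\end{enumerate}
\end{theorem}

\begin{corollary}[Interpolation and its error]
\label{cor:approx}
The sections $\kB(\cdot,t_r)$, $r\ne m$, span $\Hh$, and the orthogonal projection $\Pi_h:\HB\to\Hh$ is
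interpolation at the nodes. If $t$ lies in the cell $[a,b]$, then $r_h=\kB-k_h$ satisfies
\begin{equation}
r_h(s,t)=\frac{(\min\{s,t\}-a)(b-\max\{s,t\})}{h}\quad\text{for }s\in[a,b],
\qquad r_h(s,t)=0\quad\text{otherwise}.
\label{eq:tent}
\end{equation}
For $f\in\HB$, the error $e=f-\Pi_hf$ has $\nB e^2=\nB f^2-\nB{\Pi_hf}^2$ and obeys the sharp bounds
\[
|e(t)|\le\sqrt{r_h(t,t)}\,\nB f,\qquad
\|e\|_\infty\le\frac{\sqrt h}{2}\nB f,\qquad
\|e\|_{L^2(I)}\le\frac h\pi\nB f.
\]
\end{corollary}

\section{Equivalent Coordinates}

\begin{definition}[Three coordinate systems]
Choose any orthogonal diagonalization $\Kz=\mathbf Q\boldsymbol\Lambda\mathbf Q^\top$. The \emph{nodal},
\emph{increment}, and \emph{spectral} coordinates of $f\in\Hh$ are $\tv$, $\mathbf w=\Dz\tv$, and
$\mathbf c=\mathbf Q^\top\tv$.
\end{definition}

\begin{theorem}[Equivalence of the coordinate systems]
\label{thm:equiv}
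For every choice of $\mathbf Q$:
\begin{enumerate}[(i)]
\item The function $f$ is recovered from any one of $\tv$, $\mathbf w$, and $\mathbf c$.
\item The changes between these coordinates are linear bijections of $\R^G$.
\item $\nB f^2=\mathbf v^\top\mathbf K\mathbf v=h^{-1}\|\mathbf w\|_2^2
=\mathbf c^\top\boldsymbol\Lambda\mathbf c$.
\item Each system parameterizes exactly $\Hh$, so all three have the same approximation properties.
\item The spectral change is a Euclidean isometry. The increment change has $\Dz^\top\Dz=h\Kz$ and is not
orthogonal when $G\ge4$.
\end{enumerate}
\end{theorem}

\section{Explicit Spectrum}

The block DCT-VIII matrix is one admissible choice of $\mathbf Q$.

\begin{theorem}[DCT-VIII diagonalization]
\label{thm:dct}
Put $N=2m+1$. For $1\le k\le m$ define
\[
\theta_k=\frac{(2k-1)\pi}{N},\qquad
\nu_k=2-2\cos\theta_k=4\sin^2\frac{\theta_k}{2},\qquad
\mathbf q_k=\frac{2}{\sqrt N}\Big(\cos\big((j+\tfrac12)\theta_k\big)\Big)_{j=0}^{m-1}.
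\]
\begin{enumerate}[(i)]
\item The matrix $\mathbf Q_m=[\mathbf q_1,\ldots,\mathbf q_m]$ is orthogonal.
\item $\mathbf T_m=\mathbf Q_m\diag(\nu_1,\ldots,\nu_m)\mathbf Q_m^\top$.
\item One may take $\mathbf Q=\blkdiag(\mathbf Q_m,\mathbf Q_m)$ and
$\boldsymbol\Lambda=h^{-1}\diag(\nu_1,\ldots,\nu_m,\nu_1,\ldots,\nu_m)$.
\item The spectrum of $\Kz$ consists of the numbers $\nu_k/h$, each occurring exactly twice.
\end{enumerate}
\end{theorem}

In particular, $\kappa_2(\Kz)=\kappa_2(\Dz)^2=\nu_m/\nu_1=\cos^2(\pi/N)/\sin^2(\pi/(2N))$.

\section{Optimizers in the Three Coordinates}

Let $\mathbf p$ be a parameter vector, for instance $\tv$, and let $L_k(\mathbf p)$ be the differentiable
loss used at step $k$. This covers both full-batch and minibatch descent. To run a method in coordinates
$\mathbf z=\mathbf M\mathbf p$, with $\mathbf M$ invertible, means to start from $\mathbf M\mathbf p_0$ and
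use the losses $L_k(\mathbf M^{-1}\mathbf z)$ with the same scalar steps $\eta_k$. The \emph{mapped
iterates} are $\mathbf M^{-1}\mathbf z_k$.

\begin{definition}[Standard Adam]
Let $\beta_1,\beta_2\in[0,1)$, $\varepsilon>0$, and $\eta_0>0$. Given gradients
$\mathbf g_0,\mathbf g_1,\ldots$, Adam starts from $\mathbf m_{-1}=\mathbf s_{-1}=\mathbf 0$ and computes,
entry by entry,
\begin{gather*}
\mathbf m_k=\beta_1\mathbf m_{k-1}+(1-\beta_1)\mathbf g_k,\qquad
\mathbf s_k=\beta_2\mathbf s_{k-1}+(1-\beta_2)\mathbf g_k^2,\\
\mathbf p_{k+1}=\mathbf p_k-\eta_k
\frac{\mathbf m_k/(1-\beta_1^{k+1})}{\sqrt{\mathbf s_k/(1-\beta_2^{k+1})}+\varepsilon}.
\end{gather*}
It is \emph{equivariant} under an orthogonal $\mathbf U$ if, for all $\mathbf p_0$ and $(\mathbf g_k)$, the
run from $\mathbf U^\top\mathbf p_0$ with gradients $\mathbf U^\top\mathbf g_k$ has iterates
$\mathbf U^\top\mathbf p_k$.
\end{definition}

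\begin{theorem}[Optimization geometry]
\label{thm:opt}
The following hold for every choice of $\mathbf Q$.
\begin{enumerate}[(i)]
\item \textbf{Descent.} The mapped iterates of gradient descent in coordinates $\mathbf M\mathbf p$ satisfy
\begin{equation}
\mathbf p_{k+1}=\mathbf p_k-\eta_k(\mathbf M^\top\mathbf M)^{-1}\nabla L_k(\mathbf p_k).
\label{eq:gd}
\end{equation}
Spectral descent therefore reproduces nodal descent. Increment descent becomes
$\tv_{k+1}=\tv_k-(\eta_k/h)\Kz^{-1}\nabla L_k(\tv_k)$, the explicit Euler step of size $\eta_k/h$ for the
gradient flow in the Brownian metric. Both conclusions hold block by block, each block with its own $h$
and $\Kz$, when $\mathbf p$ contains several profiles and further unchanged parameters, however the loss
couples them.

\item \textbf{Conditioning.} Let $x_1,\ldots,x_n\in I$, $y_1,\ldots,y_n\in\R$, and $\rho>0$. The nodal and
spectral Hessians of
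\[
L(f)=\frac1{2n}\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\frac\rho2\nB f^2
\]
are orthogonally similar, and its increment Hessian satisfies
\begin{equation}
\frac\rho h\mathbf I_G\preceq\Hinc\preceq\frac{\rho+A}{h}\mathbf I_G,
\qquad \kappa_2(\Hinc)\le1+\frac A\rho.
\label{eq:cond}
\end{equation}
For every $G$, some choice of samples gives $\kappa_2(\Hinc)=1+A/\rho$. Without the data term, the
increment condition number is $1$, and the other two equal $\kappa_2(\Kz)$, which lies in $[G^2/12,\,2G^2]$.

\item \textbf{Adam.} Standard Adam is equivariant under an orthogonal matrix exactly when that matrix is a
signed permutation. If $m\ge2$, then $\mathbf Q$ is not one, and for every column $\mathbf q$ of
$\mathbf Q$ the nodal and mapped spectral runs on $L(\tv)=\mathbf q^\top\tv$ differ after one step.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The comparison of the three coordinate systems rests on two facts: the Brownian energy is $1/h$ times the
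sum of the squared increments, and it controls point values. The explicit kernel and spectrum describe the
model further, but the optimization results do not depend on them. For the same reason, the Adam separation
does not depend on how a basis is chosen within the double eigenspaces.

\paragraph{Limitations.}
Apart from the two additions named in the introduction, the results are those of \citet{source}. Our
contribution is the more direct route, and we claim no priority for its individual devices. The chain-rule
step, the representer argument for Theorem~\ref{thm:kernel}, and the passage from the residual to the error
bounds are essentially as in the original. We have not compared our Adam argument in detail with the proof
of \citet{atlas}, whose setting differs. We keep the original uniform grid and Adam convention and do not
revisit the experiments.

\subsection*{AI use statement}
An AI system wrote this paper, including its proofs. No numerical or formal verification was carried out.

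\appendix

\section{Proofs of the Equivalence and Optimization Results}
\label{app:main}

\begin{table}[H]
\centering\small
\caption{Ingredients of the original proofs and of ours.}
\label{tab:compare}
\begin{tabular}{p{0.21\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
Claim & Original proof & This paper\\
\midrule
Equivalence, block form & Explicit inverse of $\Dz$; entrywise block products & One sum of squares\\
$\kappa_2(\Hinc)\le1+A/\rho$ & Polar decomposition, $\Kz^{\pm1/2}$, trace bound, kernel formula, residual
kernel & Cauchy--Schwarz\\
$\kappa_2(\Kz)=\Theta(G^2)$ & DCT-VIII eigenvalues & Rayleigh quotient\\
Adam group & Limit along a ray of gradients & One gradient per column\\
Adam separation & DCT-VIII eigenvectors & Off-diagonal entries of $\Kz$\\
DCT-VIII orthonormality & Distinct eigenvalues for orthogonality; telescoping sum for the norms & One
geometric sum\\
\bottomrule
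\end{tabular}
\end{table}

\subsection{Proof of Lemma~\ref{lem:energy}}

Expanding $f$ in hat functions gives the first two equalities of \eqref{eq:energy}, since $v_m=0$. The
third holds because $f'=w_i/h$ on the $i$th cell. Cauchy--Schwarz applied to $f(t)=\int_0^tf'$ gives
$f(t)^2\le|t|\nB f^2\le A\nB f^2$. In particular $\mathbf w=\mathbf 0$ forces $f=0$, so the square matrix
$\Dz$ is invertible.

If $\mathbf u=(u_0,\ldots,u_{m-1})^\top$ is either half of $\tv$, the squared increments on that side of the
anchor add up to
\[
(u_0-u_1)^2+\cdots+(u_{m-2}-u_{m-1})^2+u_{m-1}^2=\mathbf u^\top\mathbf T_m\mathbf u.
\]
The symmetric matrices $\Dz^\top\Dz$, $h\Kz$, and $\blkdiag(\mathbf T_m,\mathbf T_m)$ thus have the same
quadratic form $\|\mathbf w\|_2^2$, and so they are equal. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

The map $f\mapsto\tv$ is a linear bijection $\Hh\to\R^G$, and $\Dz$ and $\mathbf Q^\top$ are invertible.
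This gives (i), (ii), and (iv). Substituting $\tv=\mathbf Q\mathbf c$ in \eqref{eq:energy} gives (iii). For
(v), $\mathbf Q$ is orthogonal by definition, while $\Dz^\top\Dz=h\Kz$ has an entry $-1$ when $m\ge2$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

\paragraph{(i) Descent.}
By the chain rule, $\mathbf z_{k+1}=\mathbf z_k-\eta_k\mathbf M^{-\top}\nabla L_k(\mathbf M^{-1}\mathbf z_k)$.
Multiplying by $\mathbf M^{-1}$ gives \eqref{eq:gd}. The matrix $\mathbf M^\top\mathbf M$ is $\mathbf I_G$
for $\mathbf M=\mathbf Q^\top$ and $h\Kz$ for $\mathbf M=\Dz$, and $\Kz^{-1}\nabla L_k$ is the gradient for
the inner product with Gram matrix $\Kz$. If $\mathbf M$ is block diagonal with blocks $\mathbf M_b$, then
$(\mathbf M^\top\mathbf M)^{-1}$ is block diagonal with blocks $(\mathbf M_b^\top\mathbf M_b)^{-1}$, which
gives the last assertion.

\paragraph{(ii) Conditioning.}
In any linear coordinates, the quadratic form of the Hessian is twice the quadratic part of $L$, namely
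\[
E(f)=\frac1n\sum_{i=1}^nf(x_i)^2+\rho\nB f^2.
\]
Hence the spectral Hessian is the nodal one conjugated by $\mathbf Q$. By \eqref{eq:energy},
\begin{equation}
\frac\rho h\|\mathbf w\|_2^2=\rho\nB f^2\le E(f)\le(\rho+A)\nB f^2=\frac{\rho+A}{h}\|\mathbf w\|_2^2,
\label{eq:sandwich}
\end{equation}
which is \eqref{eq:cond}. If every $x_i$ equals $A$, then $f(t)=\min\{t,0\}$ attains the lower bound in
\eqref{eq:sandwich} and $f(t)=\max\{t,0\}$ attains the upper bound.

Without the data term, the increment and nodal Hessians are $(\rho/h)\mathbf I_G$ and $\rho\Kz$. Consider
the Rayleigh quotient $\|\mathbf w\|_2^2/\|\tv\|_2^2$ of $h\Kz$. It is at most $4$, because the absolute row
sums of $\mathbf T_m$ are at most $4$. It is at least $1/(2m^2)$, because \eqref{eq:energy} gives
$v_i^2\le m\|\mathbf w\|_2^2$ for each of the $2m$ entries of $\tv$. It equals $1$ at $f=\phi_0$, and it
equals $m/(1^2+\cdots+m^2)\le3/m^2$ at $f(t)=t$. Therefore $m^2/3\le\kappa_2(\Kz)\le8m^2$, as claimed.

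\paragraph{(iii) Adam.}
Adam applies the same scalar rule to each coordinate, and negating the gradients of a coordinate negates
its displacements. It is therefore equivariant under signed permutations.

Conversely, let $\mathbf u=\mathbf U\mathbf e_j$ be a column of an orthogonal matrix, and take
$L(\mathbf p)=\mathbf u^\top\mathbf p$. The first displacement of Adam is
$-\eta_0\mathbf g_0/(|\mathbf g_0|+\varepsilon)$. The original run has gradient $\mathbf u$, and the run in
coordinates $\mathbf U^\top\mathbf p$ has gradient $\mathbf e_j$. After mapping back, the $i$th entries of
the two displacements are
\[
-\eta_0\frac{u_i}{|u_i|+\varepsilon}\qquad\text{and}\qquad-\eta_0\frac{u_i}{1+\varepsilon}.
\]
They are equal exactly when $|u_i|\in\{0,1\}$. Since $\|\mathbf u\|_2=1$, the first steps agree exactly when
$\mathbf u=\pm\mathbf e_i$ for some $i$. Equivariance requires this of every column, so $\mathbf U$ is a
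signed permutation.

If $m\ge2$, every column of $\Kz$ has a nonzero entry off the diagonal, so no $\pm\mathbf e_i$ is an
eigenvector of $\Kz$. Thus no column of $\mathbf Q$ has this form, and each column separates the two runs.
\qed

\section{Proofs of the Kernel and Spectral Results}

\subsection{Proof of Theorem~\ref{thm:kernel}}

The space $\Hh$ has dimension $G$, so it is complete. The function with nodal coordinates
$\Kz^{-1}\tphi(t)$ has inner product $\tv^\top\tphi(t)=f(t)$ with each $f\in\Hh$. This proves the RKHS
property and (i).

At a node $t_r$, the section $\kB(\cdot,t_r)$ belongs to $\Hh$ and represents evaluation at $t_r$ by
\eqref{eq:ftc}. It therefore equals $k_h(\cdot,t_r)$. Evaluating (i) at pairs of nodes identifies the
entries of $\Kz^{-1}$. Formula (i) then reads $k_h(s,t)=\sum_{r,q}\phi_r(s)\kB(t_r,t_q)\phi_q(t)$, where the
terms with $r=m$ or $q=m$ are zero. This is the bilinear interpolant. \qed

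\subsection{Proof of Corollary~\ref{cor:approx}}

The nodal coordinates of the sections $\kB(\cdot,t_r)$, $r\ne m$, are the columns of $\Kz^{-1}$, so these
sections span $\Hh$. By \eqref{eq:ftc}, a function in $\HB$ is then orthogonal to $\Hh$ exactly when it
vanishes at the nodes. Hence $\Pi_h$ is interpolation, and the identity for $\nB e^2$ is Pythagoras'
theorem.

The function $\Pi_h\kB(\cdot,t)$ represents evaluation at $t$ on $\Hh$, so it equals $k_h(\cdot,t)$. Thus
$r_h(\cdot,t)$ is the interpolation error of $\kB(\cdot,t)$. If $t$ is a node, this error is zero.
Otherwise it vanishes at the nodes and is affine on each cell, except that its slope drops by one at $t$.
These properties determine the function \eqref{eq:tent}.

Since $e(t)=\langle f,r_h(\cdot,t)\rangle_{\mathrm B}$, the functional $f\mapsto e(t)$ has norm
$\nB{r_h(\cdot,t)}=\sqrt{r_h(t,t)}$, whose maximum over $t$ is $\sqrt h/2$. This gives the first two sharp
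bounds.

Wirtinger's inequality \citep[Section~7.7]{hlp} states that
$\|g\|_{L^2(a,b)}\le\frac{b-a}{\pi}\|g'\|_{L^2(a,b)}$ for $g\in H^1(a,b)$ with $g(a)=g(b)=0$, with equality
for $g(t)=\sin(\pi(t-a)/(b-a))$. Applied to $e$ on each cell, it gives
$\|e\|_{L^2(I)}\le\frac h\pi\nB e\le\frac h\pi\nB f$. Equality holds when $f$ is this sine on one cell and
zero elsewhere. \qed

\subsection{Proof of Theorem~\ref{thm:dct}}

Put $u_k(j)=\cos((j+\frac12)\theta_k)$ for all integers $j$. The cosine is even and $N\theta_k$ is an odd
multiple of $\pi$, so
\begin{equation}
u_k(-1)=u_k(0),\qquad u_k(2m-j)=-u_k(j),\qquad u_k(m)=0.
\label{eq:reflect}
\end{equation}
For any $\mathbf u\in\R^m$, entry $j$ of $\mathbf T_m\mathbf u$ is $2u_j-u_{j-1}-u_{j+1}$ under the
conventions $u_{-1}=u_0$ and $u_m=0$. Hence \eqref{eq:reflect} and the identity
$u_k(j-1)+u_k(j+1)=2\cos\theta_k\,u_k(j)$ give $\mathbf T_m\mathbf q_k=\nu_k\mathbf q_k$.

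Since $0<\theta_1<\cdots<\theta_m<\pi$, the $2m$ numbers $e^{\pm\mathrm i\theta_k}$ are distinct $N$th roots
of $-1$. The ratio $\omega$ of two of them is an $N$th root of unity other than $1$, so
$\sum_{j=0}^{N-1}\omega^j=0$. The $2m$ vectors $(e^{\pm\mathrm i(j+1/2)\theta_k})_{j=0}^{N-1}$ are therefore
orthogonal in $\mathbb C^N$, each with squared length $N$. Consequently,
\[
\frac N2\delta_{k\ell}
\stackrel{(a)}{=}\sum_{j=0}^{2m}u_k(j)u_\ell(j)
\stackrel{(b)}{=}2\sum_{j=0}^{m-1}u_k(j)u_\ell(j)
=\frac N2\,\mathbf q_k^\top\mathbf q_\ell.
\]
Step (a) writes each cosine as the mean of two of these exponentials, and step (b) folds the sum about
$j=m$ by \eqref{eq:reflect}. This proves (i) and (ii). The block form in Lemma~\ref{lem:energy} gives
(iii), and (iv) follows because $2-2\cos\theta$ is strictly increasing on $(0,\pi)$. \qed

\end{document}
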